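# A short proof of the validity of inference on effect size after multiple hypothesis testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects that survive a multiple testing procedure have estimates that are distorted by selection. Dzemski, Okui and Wang (2025) correct the distortion by inverting a truncated Gaussian distribution function, and they show that the resulting estimators and confidence intervals are uniformly asymptotically valid. This paper derives their result from one finite-sample inequality. Once its denominator is cleared, the inequality that defines a confidence bound is insensitive to small changes in the selection region. The proof therefore needs no subsequences, no case analysis for diverging effects and no description of the truncation points. It covers one-sided and two-sided step-down and step-up tests, estimated thresholds and singular covariance matrices. The exact Gaussian results are a special case.

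## 1. Introduction

A study that estimates many treatment effects usually draws its conclusions from the few that are significant. Standard confidence intervals for these effects ignore how they were chosen. Dzemski, Okui and Wang (2025, henceforth DOW) construct a point estimator and a confidence interval that condition on the outcome of the multiple test. Their main statistical result, stated as Theorems 5 and 6 in the revised version of their paper, is that the estimator is median-unbiased and the interval has nominal coverage in large samples. Both statements hold uniformly over the data-generating process, with no restriction on the true effects.

The freedom of the true effects makes the original proof long. It writes the selection region as a union over permutations, extracts nested subsequences, and sorts the effects by whether and in which direction they diverge. It then establishes continuity of a ratio of Gaussian integrals and applies a separate lemma on weak convergence of conditional distributions.

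This paper replaces those steps with a direct comparison at a fixed sample size. Two observations make this possible. First, a stepwise test depends only on which statistics exceed which thresholds. A Gaussian statistic is unlikely to fall near a threshold, whatever its mean, so estimation error changes the selection region only on a set of small probability. Second, for a probability measure $\gamma$ and a set $A$ of positive measure,

$$
\frac{\gamma(A\cap(-\infty,T])}{\gamma(A)}\le p
\quad\Longleftrightarrow\quad
\int_A\big(\mathbf 1\{t\le T\}-p\big)\,d\gamma(t)\le 0 .
$$

The ratio is unstable when $\gamma(A)$ is small. The integral changes by at most the measure of the set on which $A$ is altered.

The resulting proof is self-contained and gives an explicit error bound. One of DOW's assumptions needs a clarification: the error of the covariance estimator must be measured relative to the standard errors. Their proof uses the assumption in this form, and Section 3.1 shows that the theorems are false otherwise.

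**Relation to the literature.** The procedures build on the conditional approach of Lee, Sun, Sun and Taylor (2016) and Fithian, Sun and Taylor (2017). I take from that work the device of conditioning on the Gaussian residual and applying the probability integral transform.

Uniform asymptotic results are obtained through continuous mapping arguments by Tibshirani, Rinaldo, Tibshirani and Wasserman (2018) and, along subsequences, by Andrews, Kitagawa and McCloskey (2024). The result closest to DOW's is that of Sarfati and Vilfort (2025), who establish uniformity for unions of polyhedra.

Among quantitative approaches, Tian and Taylor (2017) control the denominator of the pivot by assuming that the truncation interval is neither too short nor too remote. Jasiak and Tuvaandorj (2026) use a Gaussian coupling and approximate numerator and denominator separately. Both papers allow the dimension to grow, which is not the aim here. Shiraishi, Miwa, Duy and Takeuchi (2023) use a related idea for a computational purpose, bounding a selective $p$-value when the truncation set is only partly known. The argument below never shows that the estimated pivot is close to its Gaussian counterpart, and so it needs no control of the denominator. I am not aware of an earlier proof by this route.

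**Organisation of the paper.** Section 2 describes the procedures and states the finite-sample bound. Section 3 discusses covariance estimation and other selection events. Section 4 states the asymptotic results, and Section 5 concludes. The appendix contains the proofs.

## 2. Setup and procedures

This section recalls DOW's procedures and bounds their error in finite samples.

### 2.1 Treatment effects and test statistics

Let $\hat\theta$ estimate $\theta\in\mathbb R^m$. Let $V$ be its approximate covariance matrix, which is positive semi-definite, and let $\hat V$ estimate $V$. Denote their diagonal entries by $\sigma_h^2>0$ and $\hat\sigma_h^2>0$, and the associated correlation matrices by $\Omega$ and $\hat\Omega$. The $t$-statistics are $\hat X_h=\hat\theta_h/\hat\sigma_h$.

A multiple test with possibly data-dependent thresholds maps $\hat X$ to a set $\hat S$ of significant effects. Throughout, $S\subseteq\{1,\dots,m\}$ and $s\in S$ are fixed. The standard normal law is $\gamma$, with density $\phi$ and distribution function $\Phi$.

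### 2.2 Conditional estimators and confidence intervals

Hold the thresholds at their realised values, and let $\hat{\mathcal X}(S)\subseteq\mathbb R^m$ be the set of inputs for which the test selects $S$. With $\hat\Omega_{\bullet s}$ denoting column $s$ of $\hat\Omega$, the conditional support is

$$
\hat{\mathcal X}_s=\{x\in\mathbb R:\ \hat X+\hat\Omega_{\bullet s}(x-\hat X_s)\in\hat{\mathcal X}(S)\}.
$$

For a candidate effect size $\vartheta$, define

$$
\hat F(\vartheta)=\frac{\int_{\hat{\mathcal X}_s\cap(-\infty,\hat X_s]}\phi(x-\vartheta/\hat\sigma_s)\,dx}{\int_{\hat{\mathcal X}_s}\phi(x-\vartheta/\hat\sigma_s)\,dx}.
$$

For $p\in(0,1)$, let $\hat\theta_s^{(p)}$ solve $\hat F(\vartheta)=p$. By Lemma B.1, there is a unique solution when $\hat{\mathcal X}_s$ has positive measure on both sides of $\hat X_s$. Otherwise there is none, and for definiteness I set $\hat\theta_s^{(p)}=\hat\theta_s$. DOW's estimator and confidence interval are

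$$
\hat\theta_s^{\mathrm{ub}}=\hat\theta_s^{(1/2)},
\qquad
\widehat{\mathrm{CCI}}_\alpha=\big[\hat\theta_s^{(1-\alpha/2)},\ \hat\theta_s^{(\alpha/2)}\big],\qquad \alpha\in(0,1).
$$

### 2.3 Selection by multiple testing

Given an input $x\in\mathbb R^m$, put $y_h=x_h$ for one-sided tests and $y_h=|x_h|$ for two-sided tests.

A *step-down* test has thresholds $\hat b(A)$ indexed by non-empty sets of effects, with $\hat b(A)\le\hat b(B)$ whenever $A\subseteq B$. It starts from $B=\{1,\dots,m\}$. While $B$ is non-empty and $\max_{h\in B}y_h\ge\hat b(B)$, it removes a maximiser from $B$ and declares it significant.

A *step-up* test has thresholds $\hat b(1)\le\dots\le\hat b(m)$. It finds the first $k$ for which the $k$th smallest $y_h$ is at least $\hat b(k)$, and selects the effects of rank $k$ or higher. If there is no such $k$, it selects nothing.

List the thresholds and their negatives as $\hat b_1,\dots,\hat b_J$, and put $K=mJ\ge2$. The proof uses only the following property of these tests.

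**Lemma 1.** *For each of these tests there is a non-random function $g:\{-1,0,1\}^{K}\to\{0,1\}$ such that*

$$
x\in\hat{\mathcal X}(S)\quad\Longleftrightarrow\quad g\big((\operatorname{sign}(x_h-\hat b_j))_{h,j}\big)=1 .
$$

For step-down tests this reflects their familiar description as closed tests (Marcus, Peritz and Gabriel 1976; see also Romano and Wolf 2005).

### 2.4 A finite-sample bound

Let $b_1,\dots,b_J$ be non-random population thresholds. Put $W_h=(\hat\theta_h-\theta_h)/\sigma_h$ and $r_h=\hat\sigma_h/\sigma_h$, and let $\xi\sim N(0,\Omega)$. Write $BL_1$ for the class of $1$-Lipschitz functions from $\mathbb R^m$ to $[-1,1]$. Non-normality and estimation error are measured by

$$
\rho=\sup_{f\in BL_1}|\mathbb E f(W)-\mathbb E f(\xi)|,
\qquad
\Delta=\max_{h,j}\big\{|r_s^{-1}-1|,\ |r_h\hat\Omega_{hs}-\Omega_{hs}|,\ |r_h\hat b_j-b_j|\big\}.
$$

**Theorem 1 (Finite-sample validity).** *Let $0<\delta\le1/2$ and*

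$$
\eta=30K\delta\sqrt{2\log(1/\delta)}+\rho/\delta+P(\Delta>\delta).
$$

*For every $p\in(0,1)$,*

$$
\big|P(\hat\theta_s^{(p)}\le\theta_s,\ \hat S=S)-p\,P(\hat S=S)\big|\le2\eta, \tag{1}
$$

*and the same bound holds with $\hat\theta_s^{(p)}<\theta_s$ in place of $\hat\theta_s^{(p)}\le\theta_s$. Moreover,*

$$
\big|P(\theta_s\in\widehat{\mathrm{CCI}}_\alpha,\ \hat S=S)-(1-\alpha)P(\hat S=S)\big|\le4\eta. \tag{2}
$$

The constants involve neither $\theta$ nor the eigenvalues of $\Omega$. For a Gaussian estimator with known covariance matrix and known thresholds, $\rho=\Delta=0$. Letting $\delta\to0$ then gives exact median-unbiasedness and exact coverage, which are DOW's Theorems 1 and 2.

## 3. Discussion and extensions

### 3.1 The scale of the covariance error

DOW assume that $\hat\sigma_h^2/\sigma_h^2\to1$ and $\|\hat V-V\|\to0$, uniformly in probability. Their proof uses the second condition in the standardised form $(\hat V_{hk}-V_{hk})/(\sigma_h\sigma_k)\to0$. Given the first condition, this is equivalent to $\|\hat\Omega-\Omega\|\to0$. The standardised form follows from the printed one if the estimators are scaled so that their variances stay away from zero. If instead $V\to0$, the printed condition places no restriction on the estimated correlations.

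The following example shows that the standardised form cannot be dropped. Take $m=2$, $S=\{1,2\}$, $s=1$ and a one-sided test with constant threshold $b$. Choose $a$ with $2\Phi(a)-1>1-\alpha/2$. For $U\sim N(0,1)$, let

$$
\theta=n^{-1/2}(b,\ b-a)',\qquad \hat\theta=\theta+n^{-1/2}(U,U)',\qquad \hat V=I_2/n .
$$

The estimator is Gaussian, its variances are estimated exactly, and $\|\hat V-V\|=1/n$. The event $\hat S=S$ is $\{U\ge a\}$, whose probability is positive and does not depend on $n$. On this event $\hat{\mathcal X}_1=[b,\infty)$ and $\hat F(\theta_1)=2\Phi(U)-1>1-\alpha/2$. Hence, conditional on selection, the estimator and the whole interval always lie above $\theta_1$.

### 3.2 Other selection events

DOW also consider conditioning on $\hat S\supseteq S$. The indicator of the corresponding region is a sum of indicators from Lemma 1, so it is a function of the same signs. All results therefore hold for this event when the conditional support is defined accordingly.

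## 4. Asymptotic properties

Let $m$ be fixed and let $\mathcal P_n$ be a sequence of classes of distributions. The quantities $\theta$, $V$ and $b_j$ may depend on $n$ and on $P\in\mathcal P_n$. The following is DOW's Assumption 1, with the covariance error standardised as in Section 3.1.

**Assumption 1.** As $n\to\infty$, uniformly over $P\in\mathcal P_n$:

1. (Gaussian approximation) $\rho\to0$.
2. (Covariance estimation) $\max_h|r_h-1|\to0$ and $\|\hat\Omega-\Omega\|\to0$ in probability.
3. (Threshold estimation) $\max_j|\hat b_j-b_j|\to0$ in probability, and the $b_j$ are bounded.

The first result concerns the point estimator.

**Theorem 2 (Asymptotic median-unbiasedness; DOW, Theorem 5).** *If Assumption 1 holds, then*

$$
\lim_{n\to\infty}\sup_{P\in\mathcal P_n}\big|P(\hat\theta_s^{\mathrm{ub}}\le\theta_s\mid\hat S=S)-\tfrac12\big|\,P(\hat S=S)=0 .
$$

The second concerns the confidence interval.

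**Theorem 3 (Asymptotic coverage; DOW, Theorem 6).** *If Assumption 1 holds, then*

$$
\lim_{n\to\infty}\sup_{P\in\mathcal P_n}\big|P(\theta_s\in\widehat{\mathrm{CCI}}_\alpha\mid\hat S=S)-(1-\alpha)\big|\,P(\hat S=S)=0 .
$$

The products are read as zero when $P(\hat S=S)=0$. The standardised effects $\theta_h/\sigma_h$ may stay near a threshold, diverge or oscillate, and $\Omega$ may be singular.

## 5. Conclusion

The exact and asymptotic validity of DOW's procedures follow from one inequality, which uses nothing about the multiple test beyond Lemma 1. The finer geometry of the selection region matters for computing the conditional support, a separate contribution of DOW that is not revisited here. The constant $K$ can be taken to be $2m^2$ for Holm and step-up tests, but it is exponential in $m$ for general step-down tests. A useful bound for such tests with many hypotheses would require a sharper argument.

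## Appendix A. Proofs of the results in the main text

**Proof of Lemma 1.** The signs determine, for each $h$ and each threshold, whether $y_h$ lies below that threshold. It suffices to recover the selected set from these comparisons.

For a step-down test, call $A$ *acceptable* if $y_h<\hat b(A)$ for all $h\in A$. The test stops at an acceptable set. It never removes an element of an acceptable set $A$, because $h\in A\subseteq B$ implies $y_h<\hat b(A)\le\hat b(B)$. The insignificant effects therefore form the largest acceptable set.

For a step-up test, $k$ is the first index for which fewer than $k$ of the $y_h$ lie below $\hat b(k)$. The selected set is $\{h:y_h\ge\hat b(k)\}$, or is empty if there is no such index. ∎

**Proof of Theorem 1.** Put $L=\sqrt{2\log(1/\delta)}\ge1$, $\epsilon=10L\delta$ and $\mu_h=\theta_h/\sigma_h$. Define a non-random selection region and a non-random exceptional set by

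$$
\begin{aligned}
G&=\{w\in\mathbb R^m:\ g\big((\operatorname{sign}(w_h+\mu_h-b_j))_{h,j}\big)=1\},\\
D&=\{w\in\mathbb R^m:\ |w_s|>L\ \text{ or }\ |w_h+\mu_h-b_j|\le\epsilon\text{ for some }h,j\}.
\end{aligned}
$$

Let $q=P(\xi\in G)$ and $\nu=P(\xi\in D)$. Each $\xi_h$ is standard normal, $2\Phi(-L)\le e^{-L^2/2}=\delta$ and $\phi\le1$. Hence $\nu\le\delta+K\epsilon$, whatever the value of $\mu$.

For $w\in\mathbb R^m$, consider the line $w(t)=w+\Omega_{\bullet s}(t-w_s)$, whose $s$th coordinate is $t$. Define the sections $G_w=\{t:w(t)\in G\}$ and $D_w=\{t:w(t)\in D\}$. Their sample counterparts are given by

$$
T=W_s/r_s,\qquad \hat X(t)=\hat X+\hat\Omega_{\bullet s}(t-T),\qquad \hat G=\{t:\hat X(t)\in\hat{\mathcal X}(S)\}.
$$

Since $T=\hat X_s-\theta_s/\hat\sigma_s$, a change of variable gives $\hat F(\theta_s)=\gamma(\hat G\cap(-\infty,T])/\gamma(\hat G)$.

*Step 1: the two selection regions agree outside $D$.* Fix an outcome with $\Delta\le\delta$ and a point $w\notin D$ with $\|w-W\|\le\delta$. Then

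$$
|T-w_s|\le r_s^{-1}|W_s-w_s|+|r_s^{-1}-1|\,|w_s|\le3L\delta .
$$

Because $r_h\hat X_h=W_h+\mu_h$,

$$
\begin{aligned}
&r_h\big(\hat X_h(t)-\hat b_j\big)-\big(w_h(t)+\mu_h-b_j\big)\\
&\qquad=(W_h-w_h)-(r_h\hat b_j-b_j)+(r_h\hat\Omega_{hs}-\Omega_{hs})(t-w_s)+r_h\hat\Omega_{hs}(w_s-T).
\end{aligned}
$$

Suppose $t\notin D_w$. Then $|t|\le L$, so the right-hand side is at most $\delta+\delta+2L\delta+6L\delta\le\epsilon$ in absolute value. Also $|w_h(t)+\mu_h-b_j|>\epsilon$. The two terms on the left thus have the same sign, and Lemma 1 gives

$$
\hat G\,\triangle\,G_w\subseteq D_w. \tag{3}
$$

Likewise, $r_h(\hat X_h-\hat b_j)$ is within $2\delta$ of $w_h+\mu_h-b_j$ and has the same non-zero sign. So $\hat S=S$ if and only if $w\in G$. In that case $\hat X_s$ is an interior point of $\hat{\mathcal X}_s$, because non-zero signs are locally constant, and Lemma B.1 applies.

*Step 2: clearing the denominator.* Consider the events

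$$
E_1=\{\hat S=S,\ \hat\theta_s^{(p)}\le\theta_s\},\qquad
E_2=\{\hat S=S,\ \hat\theta_s^{(p)}\ge\theta_s\},\qquad
E_3=\{\hat S\ne S\},
$$

and put $(q_1,q_2,q_3)=(pq,\ (1-p)q,\ 1-q)$. If the outcome fixed in Step 1 lies in $E_1$, then $\hat F(\theta_s)\le p$, that is,

$$
\int_{\hat G}\big(\mathbf 1\{t\le T\}-p\big)\,d\gamma(t)\le0 .
$$

By (3), replacing $\hat G$ with $G_w$ changes the integral by at most $\gamma(D_w)$. Replacing $T$ with $w_s$ then changes it by at most $|T-w_s|\le\epsilon$. Therefore $w$ belongs to the non-random Borel set

$$
B_1=\big\{w:\ w_s\in G_w,\ \ \gamma(G_w\cap(-\infty,w_s])\le p\,\gamma(G_w)+\gamma(D_w)+\epsilon\big\}.
$$

In the same way, $E_2$ forces $w\in B_2$, where $B_2$ is defined with $[w_s,\infty)$ and $1-p$ in place of $(-\infty,w_s]$ and $p$. Finally, $E_3$ forces $w\in B_3=G^{\mathsf c}$.

The sections $G_\xi$ and $D_\xi$ depend only on the residual $\xi-\Omega_{\bullet s}\xi_s$. This residual is uncorrelated with $\xi_s\sim\gamma$, and hence independent of it. Conditioning on the residual gives $\mathbb E\gamma(G_\xi)=q$ and $\mathbb E\gamma(D_\xi)=\nu$. By Lemma B.2, it also gives

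$$
P(\xi\in B_1)\le\mathbb E\big[p\,\gamma(G_\xi)+\gamma(D_\xi)+\epsilon\big]=q_1+\nu+\epsilon .
$$

The same argument applies to $B_2$, and $P(\xi\in B_3)=q_3$. Thus, for $i=1,2,3$,

$$
P(\xi\in B_i\cup D)\le q_i+2\nu+\epsilon\le q_i+3K\epsilon. \tag{4}
$$

*Step 3: passing from $\xi$ to $W$.* Steps 1 and 2 show that, on $E_i\cap\{\Delta\le\delta\}$, the whole ball of radius $\delta$ around $W$ lies in $B_i\cup D$. As in the usual comparison of the Prokhorov and bounded Lipschitz metrics (Dudley 2002, Section 11.3), let

$$
f_i(w)=\min\big\{\delta,\ \operatorname{dist}\big(w,(B_i\cup D)^{\mathsf c}\big)\big\},
$$

with $\operatorname{dist}(w,\emptyset)=\infty$. This function belongs to $BL_1$ and vanishes outside $B_i\cup D$, and $f_i(W)=\delta$ on $E_i\cap\{\Delta\le\delta\}$. By (4),

$$
P(E_i)\le P(\Delta>\delta)+\frac{\mathbb E f_i(W)}{\delta}
\le P(\Delta>\delta)+\frac\rho\delta+P(\xi\in B_i\cup D)\le q_i+\eta .
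$$

Write $\pi=P(\hat S=S)$. The case $i=3$ says that $q\le\pi+\eta$. The other two cases then give $P(E_1)\le p\pi+2\eta$ and $P(E_2)\le(1-p)\pi+2\eta$. Hence

$$
p\pi-2\eta\ \le\ \pi-P(E_2)\ =\ P(\hat\theta_s^{(p)}<\theta_s,\ \hat S=S)\ \le\ P(E_1)\ \le\ p\pi+2\eta .
$$

This proves both versions of (1). The coverage event is $\{\hat\theta_s^{(1-\alpha/2)}\le\theta_s\}$ with its subset $\{\hat\theta_s^{(\alpha/2)}<\theta_s\}$ removed, so (2) follows by subtraction. ∎

**Proof of Theorems 2 and 3.** Note that $|r_h\hat b_j-b_j|\le r_h|\hat b_j-b_j|+|r_h-1||b_j|$, and similarly for $|r_h\hat\Omega_{hs}-\Omega_{hs}|$. For each fixed $\delta$, Assumption 1 therefore gives $\rho/\delta+P(\Delta>\delta)\to0$ uniformly over $\mathcal P_n$. By (1) with $p=1/2$ and by (2), both suprema have upper limit at most $120K\delta\sqrt{2\log(1/\delta)}$. Let $\delta\to0$. ∎

## Appendix B. Technical lemmas

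Both lemmas are standard. For the first, see Lee, Sun, Sun and Taylor (2016) and Kivaranovic and Leeb (2021). The second is a form of the probability integral transform.

**Lemma B.1.** *If $\hat{\mathcal X}_s$ has positive measure on both sides of $\hat X_s$, then $\hat F$ is continuous and decreases strictly from $1$ to $0$.*

**Proof.** With $u=\vartheta/\hat\sigma_s$,

$$
\frac{\hat F(\vartheta)}{1-\hat F(\vartheta)}
=\frac{\int_{\hat{\mathcal X}_s\cap(-\infty,\hat X_s)}e^{u(x-\hat X_s)}\,d\gamma(x)}{\int_{\hat{\mathcal X}_s\cap(\hat X_s,\infty)}e^{u(x-\hat X_s)}\,d\gamma(x)} .
$$

Both integrals are finite and continuous in $u$. By monotone convergence, the numerator decreases strictly from $\infty$ to $0$ and the denominator increases strictly from $0$ to $\infty$. ∎

**Lemma B.2.** *For a Borel set $A\subseteq\mathbb R$ and $u\ge0$, the set $C=\{t\in A:\gamma(A\cap(-\infty,t])\le u\}$ satisfies $\gamma(C)\le u$. The same holds with $[t,\infty)$ in place of $(-\infty,t]$.*

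**Proof.** Assume that $C$ is non-empty. Every $t\in C$ satisfies $\gamma(C\cap(-\infty,t])\le u$. Let $t$ tend to $\sup C$ within $C$. The second statement follows by reflection. ∎
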